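# OPTIMAL CONTROL OF THE OBSTACLE PROBLEM WITH HEREDITARY STATE CONSTRAINTS: EXACT FIRST ORDER CONDITIONS WITHOUT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

Key Words : Obstacle Problem, State Constraints, Optimality Conditions, B-Stationarity.

AMS Subject Classification : 49K21, 49J40, 49M29.

**Abstract**

We study the tracking problem for an elliptic obstacle problem under a convex state constraint that is *hereditary*, that is, preserved when the control is lowered. Examples are an upper bound touching the obstacle and a prescribed contact region. For control bounds $u_a\le 0<\beta\le u_b$, possibly infinite, we prove that a control is B-stationary if and only if it solves one convex problem, in which two explicit multipliers replace the complementarity condition. This holds in every dimension and needs no constraint qualification. In the same setting we obtain a descent method whose cluster points are all B-stationary. Hereditary constraints are the only closed convex ones that obey this rule for all data. For $n\le3$ and unconstrained controls, a variant of the rule combines upper bounds with arbitrary convex constraints on a compact subset of the non-contact set.

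## 1 Introduction

This paper deals with first order conditions for the control of the obstacle problem when the state is constrained. Without constraints, the sharp conditions, now called strong stationarity, are due to Mignot [10] and Mignot and Puel [11]. Wachsmuth [19] extended them to control bounds of suitable signs. State constraints were considered by He [7], under a stability assumption on the optimal value, by Bergounioux and Tiba [2], and by Neitzel and Wachsmuth [12].

The closest work is [12]. For an upper bound on the state, $n\in\{2,3\}$ and a Slater point, it proves C-stationarity with control constraints and strong stationarity without them. The proofs use that the state constraint is active only away from the contact set. In [2] no Slater point is required for the state constraint. There, either complementarity is relaxed and the passage to the limit is left open, or the optimality system contains a generalized derivative. It is observed in [12] that the information carried by this derivative is unclear.

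We consider the problem $(\mathcal P)$:

$$\min\ J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac M2\|u\|^2 \tag{1.1}$$

over $[y,u,\xi]\in Y\times L^2(\Omega)\times L^2(\Omega)$ such that

$$Ay=u+f+\xi,\qquad y\ge0,\qquad \xi\ge0, \tag{1.2}$$

$$(y,\xi)=0, \tag{1.3}$$

$$y\in K,\qquad u\in U_{ad}. \tag{1.4}$$

Here $\Omega\subset\mathbb R^n$ is a bounded smooth domain, $V=H_0^1(\Omega)$ and $Y=H^2(\Omega)\cap V$. The norm and scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. We take $f,y_d\in L^2(\Omega)$, $M>0$, and closed convex sets $K\subset V$, $U_{ad}\subset L^2(\Omega)$. The operators $A,A^*:V\to V'$ are given by $\langle Ay,z\rangle=\langle A^*z,y\rangle=a(y,z)$, where

$$a(y,z)=\int_\Omega\Big(\sum_{i,j}a_{ij}\,\partial_iy\,\partial_jz+\sum_ib_i\,\partial_iy\,z+a_0\,yz\Big)dx$$

is coercive on $V$, with $a_{ij}$ Lipschitz, $b_i,a_0$ bounded and $a_0\ge0$.

It is classical (see [18]) that (1.2), (1.3) have a unique solution $y=S(u)$, $\xi=\xi(u)$, and that

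$$\begin{aligned}\|S(u)\|_{H^2}+\|\xi(u)\|&\le c\,\|u+f\|,\\ \|S(u)-S(v)\|_V+\|\xi(u)-\xi(v)\|_{V'}&\le c\,\|u-v\|_{V'}.\end{aligned} \tag{1.5}$$

So $S$ turns weak convergence in $L^2(\Omega)$ into strong convergence in $V$, and into uniform convergence if $n\le3$. We put

$$U_K=\{u\in L^2(\Omega): S(u)\in K\},\qquad \mathcal U=U_K\cap U_{ad},\qquad j(u)=J(S(u),u).$$

The controls in $\mathcal U$ are called admissible. We call $u^*\in\mathcal U$ *stationary* if

$$j(u)\ge j(u^*)-o(\|u-u^*\|)\quad\text{as } u\to u^* \text{ in } L^2(\Omega),\ u\in\mathcal U. \tag{1.6}$$

Every local minimizer is stationary. We call $K$ *hereditary* if

$$u\in U_K,\quad v\in L^2(\Omega),\quad v\le u\quad\Longrightarrow\quad v\in U_K. \tag{H}$$

This property does not depend on $f$. Under (H), (1.6) is the usual B-stationarity (Remark 2.1).

Since $S$ is order preserving, (H) holds if $K$ is *solid*, meaning that $y\in K$, $z\in V$ and $0\le z\le y$ imply $z\in K$. This covers $y\le\psi$ for any measurable $\psi:\Omega\to[0,+\infty]$, the constraint $y=0$ on a given set, and bounds on $L^p$ norms of $y$. If $a$ is symmetric, a bound on the energy $a(y,y)$ is hereditary too, because $a(S(v),S(v))\le a(S(u),S(v))$ for $v\le u$. Intersections of hereditary sets are hereditary.

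When (1.3) is relaxed to $(y,\xi)\le\alpha$, the optimality system of [2, Theorem 2.6] says that the solution minimizes

$$J(y,u)+(\lambda_\alpha\xi_\alpha,y)+(\lambda_\alpha y_\alpha,\xi)$$

over a convex set. For $\alpha=0$ such a scalar $\lambda$ need not exist [1]. We show that the two products $\lambda\xi$ and $\lambda y$ can be replaced by two separate multipliers, computed from linear Dirichlet problems in which $K$ does not appear.

In section 2 we characterize stationarity under (H), for any $U_{ad}$, by a family of convex problems. Section 3 contains the main result: for control bounds $u_a\le0<\beta\le u_b$, one convex problem suffices. Section 4 gives the descent method. In section 5 we show that (H) is necessary for this rule, treat some non-hereditary constraints, and show that the generalized derivative of [2] does not locate the contact set. We do not obtain an exact rule for every convex $K$. For instance, lower bounds that reach the free boundary are not covered.

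We write $z^\pm=\max(\pm z,0)$ and $C=\{y\in K\cap Y: y\ge0\}$. Given $u^*$, we put $y^*=S(u^*)$ and $\xi^*=\xi(u^*)$.

## 2 Convexification of the Problem

We shall often use that $a(z^+,z)=a(z,z^+)=a(z^+,z^+)$. For example, if $[y,u,\xi]$ satisfies (1.2), then

$$0\le S(u)\le y. \tag{2.1}$$

Indeed, $z=(S(u)-y)^+$ vanishes where $\xi(u)>0$, so $a(z,z)=(\xi(u)-\xi,z)\le0$.

Let $g\in L^2(\Omega)$, $g\ge0$. Except in Theorem 5.2, we shall take $g=y_d^+$. Define

$$\omega(w)=g-A^*w,\qquad \mathcal W=\{w\in V:\ w\ge0,\ \omega(w)\ge0\}.$$

The set $\mathcal W$ is closed and convex in $V$, and $a(w,w)\le(g,w)$ on it. Hence it is compact in $L^2(\Omega)$. If $w\in\mathcal W$ and $[y,u,\xi]$ satisfies (1.2), then

$$(g,y)-(w,u+f)=\langle\omega(w),y\rangle+(w,\xi)\ge0. \tag{2.2}$$

Let $W(u)$ be the set of maximizers of $(w,u+f)$ over $\mathcal W$. By compactness we have:

$$\begin{gathered}\text{if } u^k\rightharpoonup u \text{ in } L^2(\Omega)\text{ and } w^k\in W(u^k),\text{ then a subsequence}\\ \text{of } w^k \text{ converges in } L^2(\Omega) \text{ to an element of } W(u).\end{gathered} \tag{2.3}$$

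With a control $u^*$ we associate two closed subspaces of $V$:

$$V_1=\overline{\{z\in V: |z|\le\lambda y^*\text{ for some }\lambda>0\}},\qquad V_2=\{z\in V: z\,\xi^*=0\text{ a.e.}\}.$$

Then $y^*\in V_1\subset V_2$. For $i=1,2$, let $w_i$ be the solution of

$$w_i\in V_i,\qquad a(z,w_i)=(g,z)\quad\forall z\in V_i. \tag{2.4}$$

These are the adjoint Dirichlet problems outside the contact set and outside the set where the reaction acts, respectively. We put $\omega_2=\omega(w_2)$.

**Lemma 2.1** *Let $g\ge0$ and $u^*\in L^2(\Omega)$. An element $w\in\mathcal W$ belongs to $W(u^*)$ if and only if*

$$\langle\omega(w),y^*\rangle=(w,\xi^*)=0. \tag{2.5}$$

*Moreover $w_1,w_2\in W(u^*)$, and $w_1\le w\le w_2$ for all $w\in W(u^*)$.*

*Proof.-* If $z\in V_i$, $\varphi\in V$ and $|\varphi|\le|z|$, then $\varphi\in V_i$. This is clear for $V_2$. For $V_1$, take $z^k\to z$ with $|z^k|\le\lambda_ky^*$, and note that $\max(\min(\varphi,|z^k|),-|z^k|)\to\varphi$ in $V$.

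Testing (2.4) with $w_i^-$ gives $w_i\ge0$. Let $\tilde w\in V$, $\tilde w\le w_i$, solve

$$a(\varphi-\tilde w,\tilde w)\ge(g,\varphi-\tilde w)\qquad\forall\varphi\in V,\ \varphi\le w_i.$$

Taking $\varphi\le\tilde w$ gives $\omega(\tilde w)\ge0$. Taking $\varphi=\tilde w^+$ gives $\tilde w\ge0$, so $\tilde w\in V_i$. Taking $\varphi=w_i$ and using (2.4) gives $a(w_i-\tilde w,w_i-\tilde w)\le0$. Thus $w_i=\tilde w\in\mathcal W$.

Each $w_i$ satisfies (2.5), since $y^*\in V_i$ and $w_i\in V_2$. By (2.2), the maximum of $(w,u^*+f)$ over $\mathcal W$ is therefore $(g,y^*)$, and the maximizers are described by (2.5).

Let $w\in W(u^*)$. Then $w\in V_2$, so $z=(w-w_2)^+\in V_2$ and $a(z,z)=-\langle\omega(w),z\rangle\le0$. Hence $w\le w_2$. The nonnegative functional $\omega(w)$ vanishes at $y^*$, and so on all of $V_1$. For $z=(w_1-w)^+\in V_1$ we get $a(z,z)=\langle\omega(w),z\rangle=0$. Hence $w_1\le w$. ∎

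Let $\mathcal D$ be the convex set of triples satisfying (1.2) and (1.4), with (1.3) dropped. For $\omega\in V'$ and $w\in L^2(\Omega)$ we consider the convex problem

$$(\mathcal Q_{\omega,w})\qquad \min\ \{J(y,u)+\langle\omega,y\rangle+(w,\xi)\ :\ [y,u,\xi]\in\mathcal D\}.$$

We say that $u^*$ solves it if $[y^*,u^*,\xi^*]$ does. Now take $g=y_d^+$. For $w\in\mathcal W$ we write $(\mathcal Q_w)$ for $(\mathcal Q_{\omega(w),w})$, and we set

$$j_w(u)=j(u)+(g,S(u))-(w,u+f).$$

By (2.2) and Lemma 2.1,

$$j(u)\le j_w(u),\quad\text{with equality if and only if } w\in W(u). \tag{2.6}$$

**Lemma 2.2** *Assume (H) and let $w\in\mathcal W$. Then $\mathcal U$ is closed and convex, and $j_w$ is convex on $\mathcal U$. An admissible control solves $(\mathcal Q_w)$ if and only if it minimizes $j_w$ over $\mathcal U$.*

*Proof.-* Let $[y,u,\xi]\in\mathcal D$. Then $S(Ay-f)=y\in K$ and $u\le Ay-f$, so $u\in\mathcal U$ by (H). Thus $\mathcal U$ is the projection of $\mathcal D$ and is convex. It is closed by (1.5).

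By (2.2), the cost of $(\mathcal Q_w)$ equals

$$\tfrac12\|y\|^2+(y_d^-,y)+\tfrac12\|y_d\|^2+\tfrac M2\|u\|^2-(w,u+f).$$

This is increasing in $y\ge0$. By (2.1), its minimum for fixed $u\in\mathcal U$ is attained at $y=S(u)$ and equals $j_w(u)$. Partial minimization preserves convexity. ∎

**Theorem 2.1** *Assume (H), and let $U_{ad}$ be any closed convex set. An admissible control $u^*$ is stationary if and only if it solves $(\mathcal Q_w)$ for every $w\in W(u^*)$.*

*Proof.-* Let $u^*$ be stationary, $w\in W(u^*)$, $u\in\mathcal U$ and $u_t=u^*+t(u-u^*)$ with $0<t\le1$. Lemma 2.2 and (2.6) give

$$t\,(j_w(u)-j_w(u^*))\ge j_w(u_t)-j_w(u^*)\ge j(u_t)-j(u^*)\ge-o(t).$$

So $u^*$ minimizes $j_w$.

Conversely, let $u^k\to u^*$ in $\mathcal U$ and choose $w^k\in W(u^k)$. By (2.3), $w^k\to w\in W(u^*)$ on a subsequence. We have $j_w(u^k)\ge j(u^*)$ by hypothesis, and $(w^k-w,u^*+f)\le0$ by the definition of $W(u^*)$. Hence

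$$j(u^k)=j_w(u^k)-(w^k-w,u^k+f)\ge j(u^*)-\|w^k-w\|\,\|u^k-u^*\|.$$

Every sequence tending to $u^*$ in $\mathcal U$ has such a subsequence, so (1.6) holds. ∎

**Remark 2.1** The function $j$ is directionally differentiable [10]. The first part of the proof uses only that $j'(u^*;u-u^*)\ge0$ for all $u\in\mathcal U$, which is B-stationarity. So under (H) this property is equivalent to (1.6).

**Remark 2.2** For upper bounds, the convexity of $U_K$ is observed in [12]. Once Lemma 2.2 is known, Theorem 2.1 is a form of the classical optimality condition for a difference of convex functions [9]. The two problems (2.4) correspond to the generalized derivatives of $S$ found in [15, 16].

## 3 The Optimality System

We now reduce the family $W(u^*)$ to one pair of multipliers, taken from the two opposite ends of that family.

**Lemma 3.1** *For any $g\ge0$ and $u^*\in L^2(\Omega)$,*

$$\langle\omega_2,S(u)\rangle+(w_1,\xi(u))=o(\|u-u^*\|)\quad\text{as }u\to u^*.$$

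*Proof.-* Let $t_k=\|u^k-u^*\|\to0$ with $t_k>0$, and put $y^k=S(u^k)$, $\xi^k=\xi(u^k)$. Subtract the state equations and test with $y^k-y^*$. This gives

$$(y^k,\xi^*)+(y^*,\xi^k)\le(u^k-u^*,y^k-y^*)\le c\,t_k^2. \tag{3.1}$$

The quotients $z^k=(y^k-y^*)/t_k$ are bounded in $V$. By (3.1), $z^k\xi^*=y^k\xi^*/t_k\to0$ in $L^1(\Omega)$. So all their weak cluster points lie in $V_2$. Since $\omega_2$ vanishes on $V_2$, we get $\langle\omega_2,y^k\rangle/t_k=\langle\omega_2,z^k\rangle\to0$.

The quotients $\eta^k=(\xi^k-\xi^*)/t_k$ are bounded in $V'$. If $|z|\le\lambda y^*$, then $|(z,\eta^k)|\le c\lambda t_k$ by (3.1). By density, $(z,\eta^k)\to0$ for all $z\in V_1$. In particular $(w_1,\xi^k)/t_k\to0$. ∎

Suppose that, for measurable functions $u_a,u_b$ and a constant $\beta$,

$$U_{ad}=\{u\in L^2(\Omega): u_a\le u\le u_b\},\qquad-\infty\le u_a\le0<\beta\le u_b\le+\infty. \tag{3.2}$$

We define

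$$\hat w=w_1\ \text{ on }\{w_1<Mu_b\},\qquad \hat w=w_2\ \text{ on }\{w_1\ge Mu_b\}.$$

If there is no upper bound, then $\hat w=w_1$.

**Theorem 3.1** *Assume (H) and (3.2). For an admissible control $u^*$ the following are equivalent:*

*(i) $u^*$ is stationary;*

*(ii) $u^*$ solves $(\mathcal Q_{w_1})$ and $(\mathcal Q_{w_2})$;*

*(iii) $u^*$ solves $(\mathcal Q_{\omega_2,\hat w})$, that is,*

$$J(y,u)+\langle\omega_2,y\rangle+(\hat w,\xi)\ge J(y^*,u^*)\qquad\forall\,[y,u,\xi]\in\mathcal D. \tag{3.3}$$

*Proof.-* Theorem 2.1 and Lemma 2.1 show that (i) implies (ii).

Assume (ii) and put $h=(u^*-w_1/M)^+$. Since $u_a\le0\le w_1$, the triple $[y^*,u^*-th,\xi^*+th]$ belongs to $\mathcal D$ for $0\le t\le1$. Along it, the cost of $(\mathcal Q_{w_1})$ has derivative $(w_1-Mu^*,h)=-M\|h\|^2$ at $t=0$. Therefore $h=0$, that is,

$$Mu^*\le w_1. \tag{3.4}$$

In particular $u^*<u_b$ on $F=\{w_1<Mu_b\}$.

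Let $[y,u,\xi]\in\mathcal D$ and $N\in\mathbb N$. Let $\eta_N$ be equal to $\xi$ on $F\cap\{\xi\le N(u_b-u^*)\}$ and to $0$ elsewhere. For $0\le t\le1/(N+1)$,

$$(1-t)\,[y^*,u^*,\xi^*]+t\,[y,u+\eta_N,\xi-\eta_N]\in\mathcal D.$$

Indeed, only the upper bound needs checking, and the control is at most $u^*+t(N+1)(u_b-u^*)$ where $u_b$ is finite. Put

$$\ell(y,u)=(y^*-y_d,y-y^*)+M(u^*,u-u^*).$$

Differentiating the cost of $(\mathcal Q_{w_2})$ at $t=0$ and using (2.5), we obtain

$$\ell(y,u)+\langle\omega_2,y\rangle+(w_2,\xi-\eta_N)+(Mu^*,\eta_N)\ge0.$$

We apply (3.4) to the last term and let $N\to\infty$. As $\eta_N\to\xi1_F$ in $L^2(\Omega)$, this gives

$$\ell(y,u)+\langle\omega_2,y\rangle+(\hat w,\xi)\ge0.$$

Since $J$ is convex, (3.3) follows.

Assume (iii). For $u\in\mathcal U$ we have

$$j(u)-j(u^*)\ge-\langle\omega_2,S(u)\rangle-(\hat w,\xi(u)).$$

For every $N>0$,

$$\hat w\le\Big(1+\frac N{M\beta}\Big)w_1+(w_2-N)^+.$$

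Moreover $(w_2-N)^+\xi^*=0$, so (1.5) gives

$$((w_2-N)^+,\xi(u))\le c\,\|(w_2-N)^+\|_V\,\|u-u^*\|.$$

Together with Lemma 3.1, this yields

$$j(u)-j(u^*)\ge-c\,\|(w_2-N)^+\|_V\,\|u-u^*\|-o(\|u-u^*\|)$$

for each fixed $N$. Since $\|(w_2-N)^+\|_V\to0$ as $N\to\infty$, we get (i). ∎

The signs in (3.2) correspond to those under which strong stationarity is proved in [19], without state constraints.

Next we introduce an adjoint state. For a pair $(\omega,w)$, we look for $q\in L^2(\Omega)$ such that

$$\forall y\in C\qquad (y^*-y_d,y-y^*)+(q,A(y-y^*))+\langle\omega,y-y^*\rangle\ge0, \tag{3.5}$$

$$\forall u\in U_{ad}\qquad (Mu^*-q,u-u^*)\ge0, \tag{3.6}$$

$$\forall\xi\in L^2(\Omega),\ \xi\ge0\qquad (w-q,\xi-\xi^*)\ge0. \tag{3.7}$$

This has the form of the relaxed system in [2], with $\omega$ and $w$ in place of $\lambda_\alpha\xi_\alpha$ and $\lambda_\alpha y_\alpha$.

**Theorem 3.2** *Assume (H) and one of the following:*

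*(a) $u\in U_{ad}$, $v\in L^2(\Omega)$ and $v\le u$ imply $v\in U_{ad}$;*

*(b) some admissible control $u_0$ is interior to $U_{ad}$;*

*(c) some admissible control $u_0$ is interior to $U_K$.*

*Then $u^*\in\mathcal U$ is stationary if and only if (3.5)-(3.7) has a solution $q$ for every pair $(\omega(w),w)$ with $w\in W(u^*)$. If (3.2) holds as well, $u^*$ is stationary if and only if (3.5)-(3.7) has a solution for the single pair $(\omega_2,\hat w)$.*

*Proof.-* By Theorems 2.1 and 3.1, it suffices to show that $u^*$ solves $(\mathcal Q_{\omega,w})$ exactly when (3.5)-(3.7) is solvable. Let $L$ be the cost of $(\mathcal Q_{\omega,w})$. If $q$ exists, adding the three inequalities gives the first order condition for the convex function $L$ on $\mathcal D$.

Conversely, let $u^*$ solve $(\mathcal Q_{\omega,w})$. For $h\in L^2(\Omega)$ define

$$\Phi(h)=\inf\{L(y,u,\xi):\ y\in C,\ u\in U_{ad},\ \xi\ge0,\ Ay=u+f+\xi+h\}.$$

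This function is convex and finite at $0$. Put $u_h=u^*-h^+$ in case (a), $u_h=u_0-h$ in case (b), and $u_h=u_0$ in case (c). For small $\|h\|$ we have $u_h\in U_{ad}$ and $u_h+h\in U_K$. The triple $[S(u_h+h),u_h,\xi(u_h+h)]$ and (1.5) show that $\Phi$ is bounded above near $0$.

Hence $\Phi$ has a subgradient $-q$ at $0$. This means that $[y^*,u^*,\xi^*]$ minimizes $L+(q,Ay-u-f-\xi)$ over $y\in C$, $u\in U_{ad}$, $\xi\ge0$. Varying each variable separately gives (3.5)-(3.7). ∎

**Remark 3.1** Case (a) needs no interior point at all. If $U_{ad}=L^2(\Omega)$, then for every hereditary $K$ stationarity is equivalent to (3.5) with $q=Mu^*$ and $\omega=\omega_2$, together with

$$q\le w_1,\qquad q\,\xi^*=0.$$

Case (b) contains the hypothesis on $U_{ad}$ of [2, section 3]. Case (c) contains the Slater condition for an upper bound when $n\le3$.

**Remark 3.2** Outside these cases $q$ may fail to exist, although Theorem 3.1 still applies. Take $\Omega=(0,1)$, $Ay=-y''$, $f=2$, $y_d=0$, $M=1$, and the constraints $u\ge-1$, $y(1/2)\le1/8$. The only admissible control is $u^*=-1$, and $\omega=w=0$. In (3.5) we may take $y=y^*\pm tz$ for any $z\in Y$ with $z(1/2)=0$ and small $t$. This forces $q\in H_0^1(0,1)$, whereas (3.6) requires $q\le-1$.

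The system yields regularity even when the bound touches the obstacle. The next result adapts a maximum principle argument known for the biharmonic obstacle problem [3] and for linear state equations [4].

**Theorem 3.3** *Let $A=-\Delta$, $U_{ad}=L^2(\Omega)$, $f,y_d\in L^\infty(\Omega)$ and $K=\{y\le\psi\}$, where $\psi\in W^{2,\infty}(\Omega)$ and $\psi\ge0$. Then every stationary control belongs to $L^\infty(\Omega)$.*

*Proof.-* Apply Theorem 3.2 with some $w\in W(u^*)$, and put

$$P=w-Mu^*,\qquad \rho=A^{-1}(y^*+y_d^-).$$

Both $w$ and $\rho$ are nonnegative and bounded, since $w\le A^{-1}g$ and $y^*\le\psi$. By (3.6), $q=Mu^*$. So (3.7) gives $P\ge0$ and $P\xi^*=0$, while (3.5) reads

$$(P-\rho,A(y-y^*))\le0\qquad\forall y\in C. \tag{3.8}$$

Choose a constant $k\ge0$ with $f+(w-\rho-k)/M\le A\psi$, and put $h=(P-\rho-k)^+/M$. On $\{h>0\}$ we have $\xi^*=0$, and therefore $Ay^*+h\le A\psi$.

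Let $y\in V$ solve the variational inequality with upper obstacle $\psi$ and right-hand side $Ay^*+h$. By comparison, $y\ge y^*$. The Lewy-Stampacchia inequality [18, Theorem 4.32] states that

$$\min(Ay^*+h,A\psi)\le Ay\le Ay^*+h.$$

Hence $y\in C$, and $A(y-y^*)$ equals $h$ on $\{h>0\}$ and is nonpositive elsewhere. Also $\int_\Omega A(y-y^*)\,dx\ge0$ by the divergence theorem, because $y-y^*$ is nonnegative and vanishes on $\partial\Omega$. With (3.8) we obtain

$$M\|h\|^2\le(P-\rho-k,A(y-y^*))\le0.$$

Thus $0\le P\le\rho+k$, and $u^*$ is bounded. ∎

**Example 3.1** The control in Theorem 3.3 need not be continuous. Let $\Omega=(0,2)$, $f=0$, $M=1$, and

$$y^*=x(1-x^2)^2\,1_{(0,1)},\qquad y_d=y^*+120x\,1_{(0,1)},\qquad \psi=2y^*.$$

Integration by parts gives $(y^*-y_d,z)+(Ay^*,Az)=0$ for all $z\in Y$ vanishing on $(1,2)$. So $y^*$ minimizes $J(y,Ay)$ among such functions. Every admissible state vanishes on $(1,2)$ and satisfies $Ay=u1_{\{y>0\}}$, so that $J(y,u)\ge J(y,Ay)$. Hence

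$$u^*=Ay^*=(12x-20x^3)\,1_{(0,1)}$$

is optimal. It jumps at $x=1$. Therefore $A^*q$ contains the derivative of a Dirac mass, and no adjoint equation with multipliers that are measures or elements of $V'$ can hold.

## 4 Approximation by Convex Problems

The limits of relaxation and smoothing methods are in general known to satisfy only conditions of C-stationarity type [8, 17]. Condition (ii) of Theorem 3.1 leads to a method whose limits are stationary.

For $k\ge1$ put $\sigma_k=(-1/2)^i$, where $2^i$ is the largest power of $2$ dividing $k$. Start from any $u^1\in\mathcal U$. Step $k$ is as follows.

1. Choose $w^k\in W(u^k+\sigma_k)$. By Lemma 2.1, this takes one obstacle problem and one Dirichlet problem.
2. Find the minimizer $v^k$ and the minimal value $m_k$ of $j_{w^k}(v)+\frac M4\|v-u^k\|^2$ over $\mathcal U$. This is the convex quadratic problem $(\mathcal Q_{w^k})$ with a proximal term.
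3. Put $u^{k+1}=v^k$ if $m_k<j(u^k)$, and $u^{k+1}=u^k$ otherwise.

**Theorem 4.1** *Assume (H) and (3.2). Then all $u^k$ are admissible, $j(u^k)$ is nonincreasing, and $\{u^k\}$ is relatively compact in $L^2(\Omega)$. Every cluster point is stationary.*

*Proof.-* By (2.6), in both cases of step 3,

$$j(u^{k+1})+\tfrac M4\|u^{k+1}-u^k\|^2\le\min(m_k,j(u^k)).$$

So $j(u^k)$ decreases to a limit $\bar\jmath$, with $\bar\jmath\le m_k$ for all $k$. Moreover $\{u^k\}$ is bounded and $\|u^{k+1}-u^k\|\to0$.

From any subsequence we can extract another one along which $u^k\rightharpoonup u^*\in\mathcal U$ and $\|u^k-u^*\|\to d$. The states converge strongly, so $\bar\jmath=j(u^*)+\frac M2d^2$.

Fix $\sigma=(-1/2)^i$. For each $k$ there is $k'\in[k,k+2^{i+1}]$ with $\sigma_{k'}=\sigma$, and $u^{k'}-u^k\to0$. By (2.3), $w^{k'}$ has a cluster point $w^\sigma\in W(u^*+\sigma)$. We pass to the limit in

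$$\bar\jmath\le m_{k'}\le j_{w^{k'}}(v)+\tfrac M4\|v-u^{k'}\|^2$$

and obtain

$$j(u^*)+\tfrac M4d^2\le j_{w^\sigma}(v)+\tfrac M4\|v-u^*\|^2\qquad\forall v\in\mathcal U. \tag{4.1}$$

For $w\in W(u^*)$ we have

$$(w^\sigma-w,u^*+\sigma+f)\ge0\ge(w^\sigma-w,u^*+f),$$

hence $\sigma\int_\Omega(w^\sigma-w)\,dx\ge0$. Let $i\to\infty$ through even values. A subsequence of $w^\sigma$ tends to an element of $W(u^*)$ whose integral is at least that of $w_2$. By Lemma 2.1 this element is $w_2$. Odd values give $w_1$ in the same way.

So (4.1) holds with $w_1$ and with $w_2$ in place of $w^\sigma$. Taking $v=u^*$ gives $d=0$, which proves compactness. Replacing $v$ by $u^*+t(v-u^*)$, using convexity and letting $t\to0$, we see that $u^*$ minimizes $j_{w_1}$ and $j_{w_2}$ over $\mathcal U$. Theorem 3.1 ends the proof. ∎

**Remark 4.1** With $\sigma_k=0$ this is a proximal version of the algorithm of [14] for differences of convex functions. In finite dimension, B-stationarity is reached in [13] by testing the nearly active pieces of a finite maximum. Here $W(u^*)$ may be infinite, and constant shifts suffice by Theorem 3.1. The use of monotone perturbations to reach $w_1$ and $w_2$ comes from [15, 16]. We claim no rate of convergence.

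## 5 General Convex State Constraints

We first show that (H) describes exactly the constraints for which the rule (3.3) is always valid.

**Theorem 5.1** *Let $K\subset V$ be closed and convex. Suppose that, for $U_{ad}=L^2(\Omega)$, $y_d=0$ and all $f\in L^2(\Omega)$, $M>0$, the optimal controls of $(\mathcal P)$ satisfy (3.3). Then $K$ is hereditary.*

*Proof.-* If $C$ is empty, so is $U_K$, and (H) holds. Otherwise $(\mathcal P)$ has a solution $u_M$ by the direct method. Since $g=0$, all the multipliers vanish. The variation used for (3.4) does not rely on (H), and it gives $u_M\le0$.

Let $d(f)$ be the infimum of the norms of the admissible controls for the source $f$. For every admissible $u$ we have $\|u_M\|^2\le\|u\|^2+\|S(u)\|^2/M$. So $\|u_M\|\to d(f)$ as $M\to\infty$.

Let $h\in L^2(\Omega)$, $h\ge0$. Then $u_M+h$ is admissible for the source $f-h$, and $(u_M,h)\le0$. Therefore

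$$d(f-h)^2\le d(f)^2+\|h\|^2$$

for every $f$. Applying this $N$ times with $h/N$ gives $d(f-h)^2\le d(f)^2+\|h\|^2/N$. Hence $d(f-h)\le d(f)$. Finally, $U_K$ is closed, so $u\in U_K$ if and only if $d(f+u)=0$. This proves (H). ∎

If the multipliers may depend on one extra constant, monotonicity is needed only near the zero set of the state.

**Theorem 5.2** *Let $n\le3$, $U_{ad}=L^2(\Omega)$ and $u^*\in\mathcal U$. Let $G$ be a nonempty compact subset of $\{y^*>0\}$, and assume that*

$$y\in C,\ \ z\in Y,\ \ 0\le z\le y,\ \ z=y\text{ near }G\quad\Longrightarrow\quad z\in K. \tag{5.1}$$

*Put $q=Mu^*$. Then $u^*$ is stationary if and only if there are constants $\kappa\ge0$ and $\tau>0$ such that, with $g=y_d^++\kappa$, relation (3.5) holds for $\omega=\omega_2$ and*

$$q\,\xi^*=0,\qquad q\le w_1\ \text{ a.e. on }\{y^*\le\tau\}. \tag{5.2}$$

*Proof.-* Assume these conditions. For admissible $u$ close to $u^*$, uniform convergence of the states gives $\xi(u)=0$ on $\{y^*>\tau\}$. Writing $y=S(u)$, we get

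$$\begin{aligned}j(u)-j(u^*)\ge\ell(y,u)&=(y^*-y_d,y-y^*)+(q,A(y-y^*))-(q,\xi(u))\\&\ge-\langle\omega_2,y\rangle-(w_1,\xi(u)).\end{aligned}$$

By Lemma 3.1, $u^*$ is stationary.

Conversely, let $u^*$ be stationary. Put $\tau=\frac12\min_Gy^*$ and $G'=\{y^*>\tau\}$. Choose $\theta\in C_c^\infty(G')$ with $0\le\theta\le1$ and $\theta=1$ near $G$. The interior $H^2$ estimate and Harnack's inequality [6, Theorems 8.8 and 8.20] give a constant $c_0$ such that

$$\|A(\theta v)\|\le c_0\int_\Omega v\,dx\quad\text{if } v\in Y,\ v\ge0,\ Av=0\text{ in }G'. \tag{5.3}$$

We set $\kappa=c_0\|q\|$.

Let $[y,u,\xi]\in\mathcal D$ with $\xi=0$ on $G'$, and put

$$[y_t,u_t,\xi_t]=(1-t)[y^*,u^*,\xi^*]+t[y,u,\xi].$$

For small $t>0$ we have $S(u_t)>0$ on $G'$, so $\xi(u_t)=0$ there. By (2.1), the function $v_t=y_t-S(u_t)$ satisfies the hypotheses of (5.3). By (1.5), $\|v_t\|=O(t)$. Define

$$z_t=S(u_t)+\theta v_t=y_t-(1-\theta)v_t,\qquad \tilde u_t=u_t+A(\theta v_t).$$

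Then $z_t=S(\tilde u_t)$, with reaction $\xi(u_t)$, and $z_t\in K$ by (5.1). Since $\|\tilde u_t-u^*\|=O(t)$, stationarity and (5.3) give

$$\begin{aligned}-o(t)\le\ell(z_t,\tilde u_t)&=t\,\ell(y,u)+(y_d-y^*,(1-\theta)v_t)+(q,A(\theta v_t))\\&\le t\,\ell(y,u)+(g,v_t).\end{aligned}$$

For $w\in W(u^*)$, relations (2.2) and (2.5) yield

$$(g,v_t)\le(g,y_t)-(w,u_t+f)=t\,\big(\langle\omega(w),y\rangle+(w,\xi)\big).$$

Dividing by $t$ and letting $t\to0$, we obtain

$$\ell(y,u)+\langle\omega(w),y\rangle+(w,\xi)\ge0.$$

The choice $w=w_2$, $\xi=\xi^*$ gives (3.5). The choice $w=w_1$, $y=y^*$ gives $(w_1-q,\xi-\xi^*)\ge0$ for all $\xi\ge0$ vanishing on $G'$, and (5.2) follows. ∎

**Remark 5.1** Condition (5.1) holds when a solid constraint is combined with any closed convex condition on $y$ and $\nabla y$ on $G$. Equalities, two-sided bounds and gradient bounds on $G$ are thus allowed without qualification.

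Some hypothesis near the contact set is needed. Take $\Omega$, $A$, $M$ and $y^*$ from Example 3.1, with $K=\{y^*\}$ and $f=-10$. The optimal control tends to $2$ as $x$ increases to $1$, while all functions in $V_1$ vanish at $x=1$. So (5.2) fails for all $\kappa$ and $\tau$.

We turn finally to the generalized derivative of [2, Definition 3.1], at a point where $\xi^*=0$. For a constant $m>0$, let $K_\varepsilon$ be the set of functions within $L^2$-distance $\varepsilon m$ of $K$, and let $I$ denote indicator functions. An element $\delta\in H^2(\Omega)'$ belongs to $\tilde D(y^*)r$ if there are $y_\varepsilon\to y^*$ in $H^2(\Omega)$, $r_\varepsilon\rightharpoonup r$ in $L^2(\Omega)$, and

$$\zeta_\varepsilon\in\partial I_C(y_\varepsilon),\qquad\tilde\zeta_\varepsilon\in\partial I_{K_\varepsilon\cap L^2(\Omega)_+}(y_\varepsilon+\varepsilon r_\varepsilon),$$

tending to $0$ in $H^2(\Omega)'$ and $L^2(\Omega)$ respectively, such that $(\tilde\zeta_\varepsilon-\zeta_\varepsilon)/\varepsilon\rightharpoonup\delta$ in $H^2(\Omega)'$. For $U_{ad}=L^2(\Omega)$, the optimality system of [2, Theorem 3.3] is

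$$q=Mu^*,\qquad y^*-y_d+A^*q\in\tilde D(y^*)(-q). \tag{5.4}$$

Here $\langle A^*q,z\rangle=(q,Az)$, and $m$ is any sufficiently large constant.

**Theorem 5.3** *Let $f=0$ and $U_{ad}=L^2(\Omega)$, and let $K$ be any closed convex set containing $0$. For an arbitrary measurable $E\subset\Omega$, let $y^*$ minimize $J(y,Ay)$ over $\{y\in C: y=0\text{ a.e. on }E\}$, and put $u^*=Ay^*$. Then (5.4) holds for every $m>M\|u^*\|$.*

*Proof.-* Put $Z=\{y^*=0\}$, $q=Mu^*$ and $\delta=y^*-y_d+A^*q$. Then $q=0$ a.e. on $Z$, and $\langle\delta,y-y^*\rangle\ge0$ for all $y\in C$ vanishing on $Z$. Let $y_\varepsilon$ minimize over $C$ the functional

$$\langle\delta,y-y^*\rangle+\tfrac12\|y-y^*\|_{H^2}^2+\frac1{2\varepsilon^2}\int_Zy^2dx.$$

The minimum is at most $0$. So $y_\varepsilon$ is bounded in $H^2(\Omega)$, and its weak cluster points lie in $C$ and vanish on $Z$. The first term therefore has a nonnegative lower limit, and the other two tend to $0$.

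Let $\Lambda$ be the Riesz map of $H^2(\Omega)$, and put

$$\tilde\zeta_\varepsilon=-\varepsilon^{-1}y_\varepsilon1_Z,\qquad\zeta_\varepsilon=\tilde\zeta_\varepsilon-\varepsilon\big(\delta+\Lambda(y_\varepsilon-y^*)\big).$$

Both tend to $0$, and $(\tilde\zeta_\varepsilon-\zeta_\varepsilon)/\varepsilon\to\delta$. The optimality of $y_\varepsilon$ means that $\zeta_\varepsilon\in\partial I_C(y_\varepsilon)$.

Let $r_\varepsilon=-y_\varepsilon/\varepsilon$ on $Z$ and $r_\varepsilon=\max(-q,-y_\varepsilon/\varepsilon)$ elsewhere. Outside $Z$ we have $|r_\varepsilon|\le|q|$, and $r_\varepsilon\to-q$ in measure. Hence $r_\varepsilon\to-q$ in $L^2(\Omega)$. For small $\varepsilon$, the function $y_\varepsilon+\varepsilon r_\varepsilon$ belongs to $K_\varepsilon$, is nonnegative and vanishes on $Z$. Since $\tilde\zeta_\varepsilon$ is nonpositive and vanishes outside $Z$, it is normal to $K_\varepsilon\cap L^2(\Omega)_+$ at this point. ∎

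**Remark 5.2** In this setting the optimal state corresponds to $E=\emptyset$, because $J(y,u)\ge J(y,Ay)$ for admissible pairs. A related reduction is used in [5]. Yet (5.4) also accepts the state obtained by forcing contact on any other set. In reply to the observation in [12], the generalized derivative therefore does not determine where the contact set lies.

For instance, take the data of Example 3.1 with $K=V$ and $E=(1,2)$. The discontinuous control $u^*$ satisfies (5.4). Here $\omega_2=0$, so (3.5) would make $y^*-y_d+A^*q$ a nonnegative distribution, hence a measure. Thus (3.5) fails, and $u^*$ is not stationary.

## References

[1] M. Bergounioux, F. Mignot, Optimal control of obstacle problems: existence of Lagrange multipliers, *ESAIM Control Optim. Calc. Var.* 5 (2000), 45-70.

[2] M. Bergounioux, D. Tiba, Optimal control for the obstacle problem with state constraints, *ESAIM Proc.* 4 (1998), 7-19.

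[3] L. A. Caffarelli, A. Friedman, The obstacle problem for the biharmonic operator, *Ann. Scuola Norm. Sup. Pisa* 6 (1979), 151-184.

[4] E. Casas, M. Mateos, B. Vexler, New regularity results and improved error estimates for optimal control problems with state constraints, *ESAIM Control Optim. Calc. Var.* 20 (2014), 803-822.

[5] C. Christof, G. Wachsmuth, On second-order optimality conditions for optimal control problems governed by the obstacle problem, arXiv:1906.09065.

[6] D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

[7] Z.-X. He, State constrained control problems governed by variational inequalities, *SIAM J. Control Optim.* 25 (1987), 1119-1144.

[8] M. Hintermüller, I. Kopacka, Mathematical programs with complementarity constraints in function space: C- and strong stationarity and a path-following algorithm, *SIAM J. Optim.* 20 (2009), 868-902.

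[9] J.-B. Hiriart-Urruty, Generalized differentiability, duality and optimization for problems dealing with differences of convex functions, in *Convexity and Duality in Optimization*, Springer, Berlin, 1985, 37-70.

[10] F. Mignot, Contrôle dans les inéquations variationnelles elliptiques, *J. Funct. Anal.* 22 (1976), 130-185.

[11] F. Mignot, J.-P. Puel, Optimal control in some variational inequalities, *SIAM J. Control Optim.* 22 (1984), 466-476.

[12] I. Neitzel, G. Wachsmuth, First-order conditions for the optimal control of the obstacle problem with state constraints, arXiv:2012.15324.

[13] J.-S. Pang, M. Razaviyayn, A. Alvarado, Computing B-stationary points of nonsmooth DC programs, *Math. Oper. Res.* 42 (2017), 95-118.

[14] T. Pham Dinh, H. A. Le Thi, Convex analysis approach to d.c. programming: theory, algorithms and applications, *Acta Math. Vietnam.* 22 (1997), 289-355.

[15] A.-T. Rauls, S. Ulbrich, Computation of a Bouligand generalized derivative for the solution operator of the obstacle problem, *SIAM J. Control Optim.* 57 (2019), 3223-3248.

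[16] A.-T. Rauls, G. Wachsmuth, Generalized derivatives for the solution operator of the obstacle problem, arXiv:1806.05052.

[17] A. Schiela, D. Wachsmuth, Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints, *ESAIM Math. Model. Numer. Anal.* 47 (2013), 771-787.

[18] G. M. Troianiello, *Elliptic Differential Equations and Obstacle Problems*, Plenum Press, New York, 1987.

[19] G. Wachsmuth, Strong stationarity for optimal control of the obstacle problem with control constraints, *SIAM J. Optim.* 24 (2014), 1914-1932.
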